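# On the Convergence in Total Variation of the Local Time of a Symmetric Markov Process

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine when the central limit theorem for local time holds in total variation, for a recurrent symmetric Markov process with continuous resolvent densities. The process is stopped when its local time at the starting point reaches $t$. The square root of its local time is then compared with the associated Gaussian process, on a set that is bounded in the resistance metric. We compute the total variation distance up to universal constants. It tends to zero if and only if the variance function of the Gaussian process has finite energy and the packing numbers of the set satisfy $\int_0^1\varepsilon N(\varepsilon)\,d\varepsilon<\infty$. Otherwise the two laws are singular for every $t$. For the symmetric stable process of index $\alpha\in(1,2]$, convergence in total variation on an interval holds exactly when $\alpha>3/2$. On a compact state space, the same conditions give convergence at deterministic times.

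*Mathematics Subject Classification:* 60J55, 60F17, 60G30, 60G52.
*Keywords and Phrases:* Local time, total variation, Ray-Knight theorem, stable processes.

## 1 Introduction

In this paper we ask when the local time of a Markov process becomes indistinguishable from its Gaussian approximation. Let $X$ be a recurrent symmetric process with local time $L$, as specified in section 2. Start it at a point $o$ and let $\tau(t)$ be the inverse local time at $o$. As $t\to\infty$, the finite dimensional distributions of

$$x\mapsto\sqrt{2L_{\tau(t)}(x)}-\sqrt{2t}\tag{1}$$

converge to those of a centered Gaussian process $\varphi$. Let $\delta_t(K)$ be the total variation distance between the laws of (1) and $\varphi$ on a set $K\ni o$ that is bounded in the metric $R(x,y)=\mathrm E(\varphi_x-\varphi_y)^2$. We prove that

$$\delta_t(K)\asymp\min\Big\{1,\ \sqrt{V(K)/t}+H(K)/t\Big\}$$

with universal constants (see theorem 6.1). Here $V(K)$ is the energy of the function $R(o,\cdot)$ on $K$, and $H(K)^2=2\int_0^\infty\varepsilon(N(\varepsilon)-1)\,d\varepsilon$, where $N$ is the packing number of $(K,R)$.

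If both quantities are finite, then (1) and $\varphi$ can be made to coincide with probability $1-O(t^{-1/2})$. If one is infinite, their laws are singular for every $t$. Stable processes pass from one case to the other at the index $3/2$ (see theorem 7.1). For compact state spaces we also treat deterministic times (see theorem 6.2).

Van Zanten (1999) proved that the normalized local time of an ergodic diffusion converges uniformly on compact intervals, and that its martingale part converges weakly. Necessary and sufficient conditions for weak convergence of the local time itself were given by Van der Vaart and Van Zanten (2005). Weak limit theorems for other processes are in Rosen (1991) and Eisenbaum and Kaspi (2007).

Isomorphism theorems transfer many particular path properties from $\varphi$ to $L$, see Marcus and Rosen (2006). On finite graphs they identify the time at which local time becomes uniformly flat (Ding, Lee and Peres (2012)) and give a stochastic domination (Zhai (2018)). These results do not compare the two laws on all events. Brydges, Van der Hofstad and König (2007) found the joint density of the local times of a finite chain. De Bernardini, Gallesco and Popov (2016) compared local times in total variation with those of an i.i.d. sequence. For scalar diffusions, convergence of (1) in total variation follows from the classical Ray-Knight theorem and Girsanov's theorem. That argument needs the local time to be Markov in the space variable, and we know of no earlier infinite dimensional result without this property.

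The generalized Ray-Knight theorem says that $2L_{\tau(t)}$ becomes the square of a Gaussian process when an independent copy of $\varphi^2$ is added. So we must decide whether this addition can be detected. The Cameron-Martin theorem does not help, because $\varphi^2$ typically has infinite energy. We first solve the analogous problem for the modulus of a complex Gaussian process. Its values are revealed one at a time, and the unobserved phases are controlled by an exact identity. Cycle popping then shows that the local time contains such a squared modulus as an independent summand, with high probability.

Section 2 fixes the notation. The Gaussian estimate is proved in section 3 and transferred to local time in section 4. Section 5 contains the lower bound. The main theorems are in section 6, and examples are in section 7.

## 2 Setup and preliminaries

Let $X$ be a Hunt process on a locally compact separable metric space $M$, symmetric with respect to a Radon measure $m$ of full support. We suppose that its resolvent densities are finite and continuous. We also suppose that $\mathrm P_x(T_y<\infty)=1$ for all $x,y$, where $T_y$ is the hitting time of $y$. The local time $L_u(x)$ is normalized as an occupation density with respect to $m$.

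Fix $o\in M$ and put

$$\tau(t)=\inf\{u:L_u(o)>t\},\qquad g_{xy}=\mathrm E_xL_{T_o}(y),\qquad r_x=g_{xx}.$$

Then $0\le g_{xy}\le r_x$, and $R_{xy}=r_x+r_y-2g_{xy}$ is the resistance metric. We denote by $\varphi,\eta,\varphi_1,\varphi_2,\dots$ independent centered Gaussian processes with covariance $g$, independent of $X$. Throughout, $a=\sqrt{2t}$, $d$ is the total variation distance, and $c,C$ are positive universal constants. Except in theorem 6.2, $X$ starts at $o$.

For $n\ge0$ let $\mu_{n,t}$ be the law of $2L_{\tau(t)}+\varphi_1^2+\dots+\varphi_n^2$. We use two known facts.

(i) For $n\ge1$, $\mu_{n,t}$ is the law of $(a+\varphi_1)^2+\varphi_2^2+\dots+\varphi_n^2$. This is the Ray-Knight theorem of Eisenbaum et al. (2000).

(ii) If $A\ni o$ is finite, the time change of $X$ by $\sum_{x\in A}L(x)$ is an irreducible chain on $A$ with symmetric jump rates $c_{xy}=c^A_{xy}$. Its occupation times are the local times of $X$, and its Green function killed at $o$ is $g$. See Fukushima, Oshima and Takeda (2011), section 6.2.

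The strong Markov property gives $\mu_{n,t}*\mu_{n',t'}=\mu_{n+n',t+t'}$. Consequently

$$d(\mu_{n,t},\mu_{n+1,t})\ \text{ is nonincreasing in } n.\tag{2}$$

For a finite $A\ni o$, give each pair $e=\{x,y\}$ an orientation and write

$$\nabla_ef=f_x-f_y,\qquad\mathcal E_A(f,h)=\sum_ec_e\nabla_ef\,\nabla_eh,\qquad(\Lambda f)_x=\sum_yc_{xy}(f_x-f_y).$$

We abbreviate $\mathcal E_A(f,f)$ to $\mathcal E_A(f)$ and often omit $A$. The functions vanishing at $o$ form a Euclidean space $\mathcal F$ with inner product $\mathcal E$ and reproducing kernel $g$. The process $\varphi$ is its standard Gaussian vector. In particular we have Foster's identity

$$\sum_ec_eR_e=\mathrm E\,\mathcal E(\varphi)=|A|-1.\tag{3}$$

For $x\neq o$, the conditional variance of $\varphi_x$ given the other values is $v_x=1/\sum_yc_{xy}$. So $v_x\le R_{xy}$ for all $y\ne x$. Minimizing over $f_x$ gives

$$\mathcal E_A(f)=\mathcal E_{A\setminus\{x\}}(f)+v_x(\Lambda f)_x^2.\tag{4}$$

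We also have $\sum_yc_{xy}(r_x-g_{xy})=1$ for $x\ne o$. This implies

$$(\Lambda r)_x=2-\sum_yc_{xy}R_{xy}\quad(x\neq o),\qquad\sum_xr_x=\sum_{e=\{x,y\}}c_e\big(r_x^2+r_y^2-g_{xy}(r_x+r_y)\big).\tag{5}$$

The number $(\Lambda r)_x/2$ is the resistance curvature of Devriendt and Lambiotte (2022).

Now let $K\ni o$ be any subset of $M$. For $k\ge1$, let $\rho_k$ be the supremum, over sets of $k+1$ points of $K$, of their smallest mutual $R$-distance. Put $\rho_k=0$ if $|K|\le k$. We define

$$V(K)=\sup\{\mathcal E_A(r):o\in A\subseteq K,\ A\text{ finite}\},\qquad H(K)=\Big(\sum_{k\ge1}\rho_k^2\Big)^{1/2}.$$

Thus $V(K)$ is the squared norm of $r$ in the reproducing kernel Hilbert space of $\varphi$ on $K$. If $N(\varepsilon)$ is the maximal number of points of $K$ at mutual distances greater than $\varepsilon$, then $H(K)^2=2\int_0^\infty\varepsilon(N(\varepsilon)-1)\,d\varepsilon$.

From here through section 5, all processes are restricted to a finite set $A\ni o$ with at least two points. We write $V=V(A)$, $H=H(A)$ and $r^*=\max_A r$. Then

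$$r^*\le V,\qquad\mathrm E\max_A\varphi^2\le CH.\tag{6}$$

The first bound follows from $r_x^2\le g_{xx}\mathcal E(r)$. The second is Dudley's entropy bound, since $N(\varepsilon)\le1+H^2/\varepsilon^2$.

The *farthest point order* of $A$ starts with $x_0=o$ and takes for $x_k$ a point at maximal distance $\ell_k$ from $\{x_0,\dots,x_{k-1}\}$. The points $x_0,\dots,x_k$ are at mutual distances at least $\ell_k$, and $k$ balls of radius $\ell_k$ cover $A$. Hence $\ell_k\le\rho_k\le2\ell_k$.

**Lemma 2.1.** *If $|A|=k+1$, then $S(A):=\sum_ec_eR_e^2\le16\sum_{j\le k}\rho_j$.*

*Proof.* Use the farthest point order, fix $j\le k$, and put $\bar\varphi=\mathrm E(\varphi\mid\varphi_{x_0},\dots,\varphi_{x_{j-1}})$. This is an orthogonal projection of rank $j-1$ applied to $\varphi$, so $\mathrm E\,\mathcal E(\bar\varphi)=j-1$. Moreover $\mathrm E(\varphi_x-\bar\varphi_x)^2\le\rho_j$ for all $x$, whence $R_e\le\mathrm E(\nabla_e\bar\varphi)^2+4\rho_j$. It follows that

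$$\sum_{e:\,R_e>8\rho_j}c_eR_e\le2(j-1).$$

Give the pair $e$ mass $c_eR_e$. The total mass is $k$ by (3), and the decreasing rearrangement of $e\mapsto R_e$ is at most $8\rho_j$ on $[2(j-1),2j)$. Its integral is $S(A)$. □

## 3 A Gaussian approximation theorem

Write $\Phi=a+\varphi+i\eta=Ze^{i\theta}$, with $Z=|\Phi|$. We will compare $Z$ with $a+\varphi$. For $e=(x,y)$ put

$$D_e=Z_xZ_y(1-\cos\nabla_e\theta),\qquad j_e=Z_xZ_y\sin\nabla_e\theta=\operatorname{Im}(\Phi_x\bar\Phi_y).$$

Since $|\nabla_e\Phi|^2=(\nabla_eZ)^2+2D_e$, the density of $(Z_x,\theta_x)_{x\ne o}$ is proportional to

$$\Big(\prod_{x\ne o}z_x\Big)\exp\Big(-\tfrac12\mathcal E(z)-\sum_ec_eD_e\Big).\tag{7}$$

Equip the antisymmetric functions of pairs with the norm $\|j\|^2=\sum_ec_ej_e^2$. Let $\Pi$ be the orthogonal projection onto the gradients, and put $j^\perp=j-\Pi j$.

**Lemma 3.1.** *We have $\mathrm E\|j^\perp\|^2\le S(A)/2$. Moreover, for every $e=(x,y)$,*

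$$\mathrm E(D_e\mid Z)-\tfrac12R_e=\frac{\mathrm E\big(D_e^2-R_eD_e+j_ej_e^\perp\mid Z\big)}{2Z_xZ_y}.\tag{8}$$

*Proof.* We have $j=a\nabla\eta+j^0$ with $j^0_{xy}=\eta_x\varphi_y-\varphi_x\eta_y$. So $\|j^\perp\|^2=\|j^0\|^2-\|\Pi j^0\|^2$, and

$$\mathrm E\|j^0\|^2=2\sum_ec_e(r_xr_y-g_{xy}^2).$$

The divergence of $j^0$ is $J_x=\sum_yc_{xy}j^0_{xy}=\varphi_x(\Lambda\eta)_x-\eta_x(\Lambda\varphi)_x$, and $\|\Pi j^0\|^2=\sum_{x,y\ne o}g_{xy}J_xJ_y$. The matrices $g$ and $\Lambda$ are inverse to each other on $A\setminus\{o\}$. Hence $\mathrm EJ_xJ_y=2g_{xy}\Lambda_{xy}-2\cdot1_{x=y}$ there, and

$$\mathrm E\|\Pi j^0\|^2=2\sum_ec_e(r_x^2+r_y^2-2g_{xy}^2)-2\sum_xr_x.$$

Subtracting and using (5) we find

$$\mathrm E\|j^\perp\|^2=2\sum_ec_e(r_x-g_{xy})(r_y-g_{xy}).$$

The two factors in parentheses add up to $R_e$, so this is at most $S(A)/2$.

The second statement is a Ward identity, of the kind used for spin systems by Aizenman and Simon (1980). Fix $Z$ and differentiate with respect to $\theta$ in the direction $U=g_{x\cdot}-g_{y\cdot}$. The derivative of $\sum_{e'}c_{e'}D_{e'}$ is $\langle j,\nabla U\rangle=(\Pi j)_e$. The derivative of $j_e$ is $(Z_xZ_y-D_e)R_e$. Integration by parts on the torus in (7) therefore gives

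$$\mathrm E\big(j_e^2-j_ej_e^\perp\mid Z\big)=R_e\,\mathrm E(Z_xZ_y-D_e\mid Z).$$

Substitute $j_e^2=2Z_xZ_yD_e-D_e^2$ to obtain (8). □

For $x\ne o$ and a positive vector $z$ of values on $A\setminus\{x\}$, let $f$ be the conditional density of $Z_x$ given these values. Let $\gamma$ be the corresponding conditional density for $a+\varphi$. It is normal with mean $v_x\sum_yc_{xy}z_y$ and variance $v_x$. Put $h_x^2(z)=1-\int\sqrt{f\gamma}$.

**Lemma 3.2.** *If $|A|=k+1$, there is a point $x\ne o$ such that*

$$\mathrm E\Big(h_x^2(Z);\ \min_{y\ne x}Z_y\ge a/2\Big)\le\frac{C}{a^2}v_x(\Lambda r)_x^2+\frac C{a^4}\Big(\frac1k\sum_{j\le k}\rho_j\Big)^2.$$

*Proof.* Let $q_x=\sum_yc_{xy}\big(R_{xy}^2+\mathrm E(j^\perp_{xy})^2\big)$. Lemma 3.1 gives $\sum_xq_x\le3S(A)$. So by lemma 2.1 we can choose $x\neq o$ with $q_x\le48k^{-1}\sum_{j\le k}\rho_j$. Write $q=q_x$ and $v=v_x$. Since $R_{xy}\ge v$ for $y\ne x$,

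$$v\le\min_{y\ne x}R_{xy}\le q,\qquad v\sum_yc_{xy}R_{xy}\le q.\tag{9}$$

Let $I=[a/4,\infty)$ and $s=(\log(f/\gamma))'$. The law $\gamma$ conditioned on $I$ satisfies the Poincaré inequality with constant $v$. Applied to $\sqrt{f/\gamma}$, this gives

$$\Big(\int_I\sqrt{f\gamma}\Big)^2\ge\gamma(I)\Big(f(I)-\frac v4\int_Is^2f\Big),$$

and hence

$$h_x^2\le\gamma(I^c)+f(I^c)+\frac v4\int_Is^2f.\tag{10}$$

We integrate (10) over the event in the statement. On that event the mean of $\gamma$ is at least $a/2$, so $\gamma(I^c)\le Cv^2/a^4$. For any $y\ne x$, the second term contributes at most $\mathrm P(|\Phi_x-\Phi_y|\ge a/4)\le CR_{xy}^2/a^4$. By (9), both contributions are at most $Cq^2/a^4$.

For the third term, differentiation of (7) and relation (5) give

$$Z_x\,s(Z_x)=1-\sum_yc_{xy}\mathrm E(D_{xy}\mid Z)=\tfrac12(\Lambda r)_x-\sum_yc_{xy}\big(\mathrm E(D_{xy}\mid Z)-\tfrac12R_{xy}\big).\tag{11}$$

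Note that $|j_e|\le Z_x|\nabla_e\Phi|$ and $D_e\le\min(2Z_xZ_y,|\nabla_e\Phi|^2/2)$. In particular $D_e\le\sqrt{Z_xZ_y}\,|\nabla_e\Phi|$. So on $\{\min Z\ge a/4\}$ the absolute value of (8) is at most

$$\frac2a\,\mathrm E\big(|\nabla_e\Phi|\,(D_e+R_e+|j_e^\perp|)\mid Z\big).$$

The variable $j_e^\perp$ is a Gaussian polynomial of degree two, so its $L^4$ and $L^2$ norms are comparable. Hence, on this event, the last sum in (11) has $L^2$ norm at most

$$\frac Ca\sum_yc_{xy}\sqrt{R_{xy}}\,\big(R_{xy}+\|j^\perp_{xy}\|_{L^2}\big)\le\frac Ca\Big(q\sum_yc_{xy}R_{xy}\Big)^{1/2}\le\frac{Cq}{a\sqrt v}.$$

The third term of (10) thus contributes at most $Cv(\Lambda r)_x^2/a^2+Cq^2/a^4$. □

To add up these estimates we use an inequality of the type proved by Kabanov, Liptser and Shiryaev (1986).

**Lemma 3.3.** *Let $P,Q$ be laws on $\mathbb R^n$ with successive conditional densities $p_k,q_k$, and let $h_k^2=1-\int\sqrt{p_kq_k}$. Then $d(P,Q)\le4\sqrt\varepsilon$, where $\varepsilon=\mathrm E_P\sum_kh_k^2$.*

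*Proof.* Work under $P$ and put $W_k=\prod_{i\le k}\sqrt{q_i/p_i}$. Let $\sigma$ be the first $k$ with $W_k>2$, or $n$ if there is none. Then $\mathrm EW_\sigma^2\le1$ and

$$1-\mathrm EW_\sigma=\mathrm E\sum_{k\le\sigma}W_{k-1}h_k^2\le2\varepsilon.$$

So $\mathrm E(1-W_\sigma)^2\le4\varepsilon$. Finally, $d(P,Q)=\mathrm E(1-W_n^2)^+\le2\mathrm E|1-W_\sigma|$. □

**Theorem 3.4.** *We have $d(\mu_{1,t},\mu_{2,t})\le C\big(\sqrt{V/t}+H/t\big)$.*

*Proof.* Let $|A|=n+1$ and $A_n=A$. For $k=n,\dots,1$, apply lemma 3.2 to $A_k$, call the resulting point $y_k$, and put $A_{k-1}=A_k\setminus\{y_k\}$. We reveal the coordinates in the order $y_1,\dots,y_n$.

Let $Q$ be the law of $a+\varphi$. Let $P$ use the conditional densities of $Z$ until a coordinate smaller than $a/2$ has appeared, and those of $Q$ afterwards. By (6), the distance between $P$ and the law of $Z$ is at most $\mathrm P(\min Z<a/2)\le CH/a^2$.

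For this pair $P,Q$, the number $\varepsilon$ of lemma 3.3 is the sum of the expectations bounded in lemma 3.2. By (4), the terms $v_x(\Lambda r)_x^2$ telescope to $V$. By Hardy's inequality, the squared averages of the $\rho_j$ add up to at most $4H^2$. So $\varepsilon\le C(V/a^2+H^2/a^4)$.

The claimed bound therefore holds for the distance between the laws of $Z$ and $a+\varphi$. By fact (i), their squares have laws $\mu_{2,t}$ and $\mu_{1,t}$. □

## 4 A deconvolution theorem

We need a bound for $d(\mu_{0,t},\mu_{1,t})$, and (2) goes in the wrong direction. The next lemma allows us to reverse it. It uses the algorithm of Wilson (1996), whose relation with squared Gaussian processes is known from Le Jan (2011).

**Lemma 4.1.** *There are nonnegative measures $\nu,\nu'$ such that $\mu_{0,t}=\mu_{2,0}*\nu+\nu'$ and $\nu'$ has mass at most $CH/t$.*

*Proof.* Place an infinite stack of independent cards at each $x\ne o$. A card shows an exponential holding time with mean $v_x$ and an independent arrow, which points to $y$ with probability $v_xc_{xy}$. At each visit to $x$, the chain obeys the top card and removes it. Departures from $o$ are generated independently. Running the chain until it has spent time $t$ at $o$ produces $L=L_{\tau(t)}$.

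Return to the initial stacks. As long as some top arrows form a cycle in $A\setminus\{o\}$, remove the cards of such a cycle. By Wilson's theorem this terminates, and the top arrows then form a spanning tree $\mathcal T$ with probability proportional to $\prod_{e\in\mathcal T}c_e$. Let $\Xi_x$ be the total holding time on the removed cards and the final top card at $x$, with $\Xi_o=0$.

Let $\lambda$ be a nonnegative vector on $A\setminus\{o\}$, also viewed as a diagonal matrix. For a spanning tree $T$ we claim that

$$\mathrm E\big(e^{-\sum\lambda_x\Xi_x};\ \mathcal T=T\big)=\frac{\prod_{e\in T}c_e}{\det(\Lambda+\lambda)}=\frac{\mathrm P(\mathcal T=T)}{\det(I+g\lambda)},$$

with determinants taken on $A\setminus\{o\}$. Indeed, integrating out the holding times changes the weight of each inspected arrow to $c_{xy}/(v_x^{-1}+\lambda_x)$. An arrow pointing to $o$ is never removed. So the left side is the probability of obtaining $T$ after an extra edge of conductance $\lambda_x$ has been added from each $x$ to $o$. The matrix-tree theorem now gives the claim. Thus $2\Xi$ has law $\mu_{2,0}$ and is independent of $\mathcal T$.

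Form the *reduced stacks* from the remaining cards, with the top holding times set to zero. They are independent of $\Xi$, since the deeper cards have not been inspected. Run the chain on the reduced stacks, with the same departures from $o$. Let $W$ be its vector of occupation times, and let $G$ be the event that it visits every point.

Put the cycles back one at a time, in reverse order. If the current path avoids the restored cycle, it does not change. Otherwise it goes once around the cycle at its first visit, and then continues as before. So the original chain uses the cards used by the reduced chain, together with some of the removed cycles. On $G$ it uses all these cycles, and $L=W+\Xi$. Since $(W,1_G)$ is independent of $\Xi$, we obtain the decomposition, with $\nu'$ of mass $\mathrm P(G^c)$.

If the reduced chain misses $x$, the original chain uses only removed cards at $x$, so $L(x)<\Xi_x$. Therefore

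$$\mathrm P(G^c)\le\mathrm P(\max\Xi>t/4)+\mathrm P(\max\varphi^2>t/2)+\mathrm P\big(\min(2L+\varphi^2)<t\big).$$

By fact (i) and (6), each term is at most $CH/t$. □

**Theorem 4.2.** *We have $d(\mu_{0,t},\mu_{1,t})\le d(\mu_{1,t/2},\mu_{2,t/2})+CH/t$.*

*Proof.* Apply lemma 4.1 at time $t/2$. Then

$$\mu_{0,t}-\mu_{1,t}=\mu_{0,t/2}*(\mu_{0,t/2}-\mu_{1,t/2})=\nu*(\mu_{2,t/2}-\mu_{3,t/2})+\nu'*(\mu_{0,t/2}-\mu_{1,t/2}).$$

The result follows from (2). □

## 5 A lower bound

We construct a linear statistic that detects $V$ and a quadratic one that detects $H$.

**Lemma 5.1.** *There are functions $U,T$ on $\mathbb R^A$ and numbers $V'\in[0,2V]$, $H'\ge H/2$ such that the following holds. For every $n\ge1$, under $\mu_{n,t}$ and with $\sigma^2=a^2+nr^*$,*

$$\mathrm EU=n\sqrt V,\qquad\operatorname{Var}U\le8\sigma^2,$$

$$\mathrm ET=(n^2-n)V'-nH',\qquad\operatorname{Var}T\le C\sigma^2(\sigma^2+n^2V).$$

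*Proof.* Write $Y=\sum_{i\le n}\Phi_i^2$, where $\Phi_1=a+\varphi_1$ and $\Phi_i=\varphi_i$ for $i>1$.

*The linear statistic.* For $f\in\mathcal F$ define a symmetric operator $Q_f$ on $\mathcal F$ by $\mathcal E(Q_fu,w)=\mathcal E(uw,f)$. We first show that

$$\|Q_f\|_{HS}^2\le4r^*\mathcal E(f).\tag{12}$$

If $\Psi\in\mathcal F\otimes\mathcal F$ is symmetric, the bound $\max u^2\le r^*\mathcal E(u)$ gives

$$|\Psi_{xx}-\Psi_{yy}|\le|\Psi_{xx}-\Psi_{yx}|+|\Psi_{xy}-\Psi_{yy}|\le2\sqrt{r^*\mathcal E(\Psi_{x\cdot}-\Psi_{y\cdot})}.$$

So the function $x\mapsto\Psi_{xx}$ has energy at most $4r^*\|\Psi\|^2_{HS}$. Its inner product with $f$ is $\langle Q_f,\Psi\rangle_{HS}$, and (12) follows by duality.

Now $\mathcal E(Y,f)=2a\mathcal E(\varphi_1,f)+\sum_i\mathcal E(Q_f\varphi_i,\varphi_i)$. Hence

$$\mathrm E\,\mathcal E(Y,f)=n\mathcal E(r,f),\qquad\operatorname{Var}\mathcal E(Y,f)=4a^2\mathcal E(f)+2n\|Q_f\|_{HS}^2\le8\sigma^2\mathcal E(f).\tag{13}$$

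We take $U=\mathcal E(Y,r)/\sqrt V$.

*The quadratic statistic.* Use the farthest point order. Let $A_k=\{x_0,\dots,x_k\}$, with rates $c^k$, Laplacian $\Lambda^k$ and form $\mathcal E_k$. Define

$$T_k=\mathcal E_k(Y)-4\sum_{l=1}^kY_{x_l},\qquad w_k=\frac{\ell_k}{k\|\ell\|_2},\qquad T=\sum_kw_kT_k.$$

On $\mathcal F$ we have $\mathcal E_k(f,h)=\mathcal E(P_kf,h)$, where the $P_k$ are increasing orthogonal projections of rank $k$. So $B=\sum_kw_kP_k$ has eigenvalues $b_l=\sum_{k\ge l}w_k$. The dual Hardy inequality gives $\|B\|_{HS}\le2$.

We have $\mathrm EY_x=a^2+nr_x$ and $\operatorname{Cov}(Y_x,Y_y)=4a^2g_{xy}+2ng_{xy}^2$. By (3) and (5) on $A_k$,

$$\mathrm ET_k=n^2\mathcal E_k(r)-2n\sum_ec^k_e\big((r_x-g_{xy})^2+(r_y-g_{xy})^2\big)=(n^2-n)\mathcal E_k(r)-nS(A_k).$$

Put $V'=\sum_kw_k\mathcal E_k(r)\le b_1V\le2V$ and $H'=\sum_kw_kS(A_k)$. Since $S(A_k)\ge k\ell_k$ by (3), we get $H'\ge\|\ell\|_2\ge H/2$.

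*The variance of $T$.* We use the Gaussian Poincaré inequality. Fix $i$ and write $\varphi_i=\sum_l\xi_lf_l$, where $(f_l)$ is an orthonormal eigenbasis of $B$. The derivative of $T_k$ with respect to $\varphi_i$ in the direction $h\in\mathcal F$ is

$$4\mathcal E_k(Y,\Phi_ih)-8\sum_{l=1}^k(\Phi_ih)_{x_l}.\tag{14}$$

Using $\sum_lf_l(x)f_l(y)=g_{xy}$, we compute

$$\sum_l\frac{\partial}{\partial\xi_l}\mathcal E_k(Y,f_lh)=2\sum_{x,y\in A_k}\Lambda^k_{xy}g_{xy}\Phi_i(y)h_x=2\sum_{l=1}^k(\Phi_ih)_{x_l}+2\mathcal E(G_k\varphi_i,h).\tag{15}$$

Here $G_k$ is defined by $\mathcal E(G_ku,h)=\sum_{e=\{x,y\}}c_e^kg_{xy}\nabla_eu\nabla_eh$. Since $0\le g\le r^*$, we have $0\le G_k\le r^*P_k$. Therefore $G=\sum_kw_kG_k$ satisfies $0\le G\le r^*B$, and $\|G\|_{HS}\le2r^*$.

Let $F=B(Y-a^2)$, and let $\delta_i(Q_F)=\sum_l(\xi_l-\partial/\partial\xi_l)Q_Ff_l$ be the Gaussian divergence of $Q_F$. By (15), the last sum in (14) cancels when (14) is expressed through this divergence. The gradient of $T$ with respect to $\varphi_i$ is thus

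$$4a1_{i=1}F+4\delta_i(Q_F)+8G\varphi_i.$$

The entries of $Q_F$ are polynomials of degree at most two. The Hermite expansion and (12) therefore give

$$\mathrm E\,\mathcal E(\delta_i(Q_F))\le3\mathrm E\|Q_F\|_{HS}^2\le12r^*\mathrm E\,\mathcal E(F).$$

Summing over $i$ we obtain $\operatorname{Var}T\le C\big(\sigma^2\mathrm E\,\mathcal E(F)+n(r^*)^2\big)$. Finally, (13) shows that

$$\mathrm E\,\mathcal E(F)=\sum_lb_l^2\,\mathrm E\,\mathcal E(Y,f_l)^2\le4n^2V+32\sigma^2.\qquad\square$$

**Theorem 5.2.** *We have $d(\mu_{0,t},\mu_{1,t})\ge c\min\{1,\sqrt{V/t}+H/t\}$.*

*Proof.* Put $u=\sqrt V/a$ and $w=H/a^2$. By (2) and the triangle inequality,

$$d(\mu_{0,t},\mu_{1,t})\ge n^{-1}d(\mu_{1,t},\mu_{n+1,t}).\tag{16}$$

Suppose that a statistic has variance at most $s^2$ under two laws, and that its two means differ by $b$. By Chebyshev's inequality, the distance between the laws is then at least $1-8s^2/b^2$.

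Applying this to $U$ and using $r^*\le V$, we get

$$1-d(\mu_{1,t},\mu_{n+1,t})\le64(1+2nu^2)/(nu)^2.$$

This is at most $1/2$ for $n=\lceil C_1/\min(1,u)\rceil$, where $C_1$ is a large constant. So (16) gives $d(\mu_{0,t},\mu_{1,t})\ge c\min(1,u)$.

Next take $n=\lceil C_2/w\rceil$. If $nu>1$, the bound just proved is at least $c/n$. If $nu\le1$, the means of $T$ under $\mu_{1,t}$ and $\mu_{n+1,t}$ differ by at least

$$a^2(nw/2-4n^2u^2)\ge a^2(C_2/2-4),$$

and both variances are at most $Ca^4$. For large $C_2$, the right side of (16) is then at least $1/(2n)$. In both cases $d(\mu_{0,t},\mu_{1,t})\ge c\min(1,w)$. □

## 6 Convergence of local time

For $K\ni o$, let $\delta_t(K)$ be the total variation distance between the laws of (1) and $\varphi$ on the product $\sigma$-field of $\mathbb R^K$. If $K$ is compact and the processes are continuous, this equals the distance between their laws on $C(K)$. We can now state the main result.

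**Theorem 6.1.** *Let $X$ be as in section 2, and let $K\ni o$ be bounded in the resistance metric. There are universal constants $c,C>0$ such that for every $t>0$*

$$c\min\Big\{1,\sqrt{\frac{V(K)}t}+\frac{H(K)}t\Big\}\le\delta_t(K)\le C\Big(\sqrt{\frac{V(K)}t}+\frac{H(K)}t\Big).$$

*In particular, $\delta_t(K)\to0$ if and only if*

$$V(K)<\infty\quad\text{and}\quad\int_0^1\varepsilon N(\varepsilon)\,d\varepsilon<\infty.\tag{17}$$

*If (17) fails, the two laws are mutually singular for every $t>0$.*

*Proof.* Each of $\delta_t(K)$, $V(K)$ and $H(K)$ is the increasing limit of its values on finite subsets $A\ni o$. On such a subset, fact (i) gives

$$d(\mu_{0,t},\mu_{1,t})\le\delta_t(A)\le d(\mu_{0,t},\mu_{1,t})+\mathrm P(\min_A\varphi<-a).$$

The last probability is at most $CH/t$ by (6). The two bounds now follow from theorems 3.4, 4.2 and 5.2.

For the singularity, note that $\delta_t(A)\ge d(\mu_{1,t},\mu_{2,t})$ by (2), and that $r^*$ is bounded over $A\subseteq K$. If $V(K)=\infty$, the means of $U$ under these two laws can be made arbitrarily far apart, while its variances stay bounded. If $V(K)<\infty$ and $H(K)=\infty$, the same holds for $T$. In either case Chebyshev's inequality gives $\delta_t(K)=1$. □

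On a compact state space the random time $\tau(t)$ can be replaced by a deterministic one.

**Theorem 6.2.** *Suppose in addition that $M$ is compact, that $m(M)=1$ and that $K=M$ satisfies (17). Then for every initial distribution and every $T\ge1$, the total variation distance between the laws of*

$$\sqrt{2L_T}-\sqrt{2L_T(o)}\qquad\text{and}\qquad\varphi$$

*on $C(M)$ is at most $C'T^{-1/2}$, where $C'$ depends only on $V(M)$ and $H(M)$.*

*Proof.* By Dudley's theorem $\varphi$ is continuous, and hence $L$ is jointly continuous (Marcus and Rosen (2006), chapter 9). The bounds (6) extend to $M$. We will use Eisenbaum's isomorphism (theorem 8.1.1 of the same book): for bounded measurable $F$,

$$\mathrm E_yF\big(2L_{T_o}+(a+\varphi)^2\big)=\mathrm E\big[(1+\varphi_y/a)F((a+\varphi)^2)\big].\tag{18}$$

Let $P_u$ be the law of $(2L_u,X_u)$. Put $\zeta=\frac12\int\varphi^2dm$. Let $P'_u$ be the subprobability law of $(\varphi^2+2L_{u-\zeta},X_{u-\zeta})$ on $\{\zeta\le u\}$, where now $X$ starts at $o$. Let $\varepsilon(u)$ be the mass of $(P_u-P'_u)^+$. Both families evolve by the same Markov kernel, except that $P'_u$ gains mass. So $\varepsilon$ is nonincreasing.

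Let $\kappa_0$ be the law of $2L_{T_o}$ under the given initial distribution. For the stationary process, let $\kappa$ be the joint law of twice the local time accumulated since the last visit to $o$ and the present position. The last exit decomposition at $o$ gives

$$\int_0^\infty P_u\,du=\kappa_1+\int_0^\infty\kappa_0*\mu_{0,t}*\kappa\,dt,\qquad\int_0^\infty P'_u\,du=\int_0^\infty\mu_{1,t}*\kappa\,dt.\tag{19}$$

Convolution acts on the first coordinate $Y$. The measure $\kappa_1$ accounts for the times before $T_o$ and has mass $\mathrm ET_o\le r^*$.

By (18), $d(\kappa_0*\mu_{0,t},\mu_{1,t})\le\delta_t(M)+\sqrt{r^*/t}$. Under both $P_u$ and $P'_u$ we have $u=\frac12\int Y\,dm$. We can therefore restrict (19) to $\{\frac12\int Y\,dm\le T\}$ and take positive parts, which yields

$$T\varepsilon(T)\le\int_0^T\varepsilon(u)\,du\le r^*+\int_0^{2T}\big(\delta_t(M)+\sqrt{r^*/t}\big)dt+\int_{2T}^\infty\mathrm P_o(\tau(t)\le T)\,dt.$$

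The subordinator $\tau(t)$ has mean $t$ and variance at most $2tr^*$. Hence $\mathrm P_o(\tau(t)\le t/2)\le e^{-t/(16r^*)}$. Together with theorem 6.1 and $\delta_t\le1$, this gives $\varepsilon(T)\le C'T^{-1/2}$.

It remains to identify $P'_T$. By reversibility, the first marginal of $\kappa$ is the law of $2L_{T_o}$ under $\mathrm P_m$. By (18), (19) and $dt=a\,da$, the first marginal of $\int P'_u\,du$ is then the image under $(a,\varphi)\mapsto(a+\varphi)^2$ of the signed measure

$$\Big(\int(a+\varphi)\,dm\Big)\,1_{a>0}\,da\,\mathrm P(d\varphi).$$

The factor in parentheses is the derivative in $a$ of $u=\frac12\int(a+\varphi)^2dm$. Change variables from $a$ to $u$. For almost every $T$, each positive root $a$ of the equation $u=T$ then contributes $(a+\varphi)^2$ with weight $\pm\mathrm P(d\varphi)$ to the first marginal of $P_T'$.

There are at most two roots. If $\max\varphi^2<T/2$, there is exactly one positive root. It has positive weight and exceeds $\max|\varphi|$, so that $\sqrt Y-\sqrt{Y_o}=\varphi$. The distance in the statement is therefore at most

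$$\varepsilon(T)+3\mathrm P(\max\varphi^2\ge T/2)\le C'T^{-1/2}$$

for almost every $T\ge1$. The bound extends to all $T\ge1$, because $L_T$ is continuous in $T$ and $d$ is lower semicontinuous under weak convergence. □

## 7 Applications

### 7.1 Lévy processes

Let $X$ be a recurrent symmetric Lévy process on $\mathbb R$ whose exponent $\psi$ satisfies $\int(1+\psi)^{-1}d\xi<\infty$. Take $o=0$ and let $m$ be Lebesgue measure. Then $R_{xy}=r_{x-y}$, where

$$r_x=\frac1\pi\int_{\mathbb R}\frac{1-\cos\xi x}{\psi(\xi)}\,d\xi.\tag{20}$$

For $\psi(\xi)=|\xi|^\alpha$, the process $\varphi$ is a multiple of fractional Brownian motion with Hurst index $(\alpha-1)/2$.

**Theorem 7.1.** *For such a Lévy process, $\delta_t([-1,1])\to0$ if and only if*

$$\int_0^1\frac{\varepsilon\,d\varepsilon}{m\{|x|\le2:r_x\le\varepsilon\}}<\infty.$$

*In the stable case we have, for all $t,\ell>0$ and with constants depending only on $\alpha$,*

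$$\delta_t([-\ell,\ell])\asymp\min\big\{1,\sqrt{\ell^{\alpha-1}/t}\big\}\quad\text{if }\tfrac32<\alpha\le2,\qquad\delta_t([-\ell,\ell])=1\quad\text{if }1<\alpha\le\tfrac32.$$

*Proof.* A function $\int(e^{i\xi x}-1)F(\xi)\,d\xi$ has squared norm at most $2\pi\int|F|^2\psi$ in the reproducing kernel Hilbert space of $\varphi$. So the part of (20) with $|\xi|>1$ has finite norm, because $\int_{|\xi|>1}1/\psi<\infty$. The other part is smooth and vanishes at $0$. On $[-1,1]$ it agrees with a smooth function of compact support, which also has finite norm. Hence $V([-1,1])<\infty$.

Write $\omega(\varepsilon)$ for the denominator in the statement. A comparison of volumes gives $2/\omega(\varepsilon)\le N(\varepsilon)\le6/\omega(\varepsilon/2)$. The first assertion thus follows from theorem 6.1.

In the stable case $r_x$ is proportional to $|x|^{\alpha-1}$, so $\rho_k$ is proportional to $(\ell/k)^{\alpha-1}$. This sequence is square summable exactly when $\alpha>3/2$. By scaling, $V$ is proportional to $\ell^{\alpha-1}$, and so is $H$ when it is finite. Apply theorem 6.1 once more. □

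The critical Hurst index is thus $1/4$. The same number governs the equivalence of sums of fractional Brownian motions, see Van Zanten (2007).

### 7.2 Ergodic diffusions

Consider the ergodic diffusion $dX=b(X)\,du+\sigma(X)\,dW$ of Van Zanten (1999), with invariant density $\pi$ and empirical density $\pi_T$. With $m=\pi\,dx$ and $o=0$ we have $L_T=T\pi_T/\pi$ and $R_{xy}=2|\int_x^y(\sigma^2\pi)^{-1}|$.

Let $K\ni0$ be a compact interval of resistance length $\ell$. The network on each finite subset is a path, so $V(K)=\ell$ and $\rho_k=\ell/k$. Hence $\delta_t(K)\asymp\min\{1,\sqrt{\ell/t}\}$. In particular there is a coupling under which

$$\tau(t)\,\pi_{\tau(t)}=\tfrac12\pi\,(\sqrt{2t}+\varphi)^2\quad\text{on }K$$

with probability at least $1-C\sqrt{\ell/t}$, and this order cannot be improved.

### 7.3 Graphs and fractals

On a vertex transitive graph with $n$ vertices, (3) and (5) give $(\Lambda r)_x=2/n$ for $x\neq o$. So $r^*\le V\le2r^*$. On a discrete torus of fixed dimension at least three, with equal sides and unit rates, all resistances between distinct points are of order one. Theorem 6.1 then gives

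$$\delta_t\asymp\min\{1,\ t^{-1/2}+\sqrt n/t\}.$$

As $n\to\infty$, the Gaussian approximation therefore holds in total variation exactly when the number of visits per site is much larger than $\sqrt n$. By comparison, order $\log n$ visits per site suffice to cover the torus.

For Brownian motion on the Sierpinski gasket, $N(\varepsilon)$ is of order $\varepsilon^{-s}$ with $s=\log3/\log(5/3)>2$, see Kigami (2001). So although this diffusion has continuous local times, the law of (1) is singular with respect to that of its Gaussian limit for every $t$.

## References

[1] M. Aizenman and B. Simon (1980), Local Ward identities and the decay of correlations in ferromagnets, *Comm. Math. Phys.* **77**, 137–143.

[2] D.F. de Bernardini, C. Gallesco and S. Popov (2016), On uniform closeness of local times of Markov chains and i.i.d. sequences, arXiv:1610.02532.

[3] D. Brydges, R. van der Hofstad and W. König (2007), Joint density for the local times of continuous-time Markov chains, *Ann. Probab.* **35**, 1307–1332.

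[4] K. Devriendt and R. Lambiotte (2022), Discrete curvature on graphs from the effective resistance, *J. Phys. Complex.* **3**, 025008.

[5] J. Ding, J.R. Lee and Y. Peres (2012), Cover times, blanket times, and majorizing measures, *Ann. Math.* **175**, 1409–1471.

[6] N. Eisenbaum and H. Kaspi (2007), On the continuity of local times of Borel right Markov processes, *Ann. Probab.* **35**, 915–934.

[7] N. Eisenbaum, H. Kaspi, M.B. Marcus, J. Rosen and Z. Shi (2000), A Ray-Knight theorem for symmetric Markov processes, *Ann. Probab.* **28**, 1781–1796.

[8] M. Fukushima, Y. Oshima and M. Takeda (2011), *Dirichlet Forms and Symmetric Markov Processes*, 2nd edition, De Gruyter.

[9] Yu.M. Kabanov, R.Sh. Liptser and A.N. Shiryaev (1986), On the variation distance for probability measures defined on a filtered space, *Probab. Theory Related Fields* **71**, 19–35.

[10] J. Kigami (2001), *Analysis on Fractals*, Cambridge University Press.

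[11] Y. Le Jan (2011), *Markov Paths, Loops and Fields*, Lecture Notes in Mathematics 2026, Springer.

[12] M.B. Marcus and J. Rosen (2006), *Markov Processes, Gaussian Processes, and Local Times*, Cambridge University Press.

[13] J. Rosen (1991), Second order limit laws for the local times of stable processes, *Séminaire de Probabilités XXV*, Springer.

[14] A.W. van der Vaart and J.H. van Zanten (2005), Donsker theorems for diffusions: necessary and sufficient conditions, *Ann. Probab.* **33**, 1422–1451.

[15] D.B. Wilson (1996), Generating random spanning trees more quickly than the cover time, *Proc. 28th ACM Symposium on Theory of Computing*, 296–303.

[16] J.H. van Zanten (1999), *On the Uniform Convergence of Local Time and the Uniform Consistency of Density Estimators for Ergodic Diffusions*, CWI Report PNA-R9909.

[17] J.H. van Zanten (2007), When is a linear combination of independent fBm's equivalent to a single fBm?, *Stochastic Process. Appl.* **117**, 57–70.

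[18] A. Zhai (2018), Exponential concentration of cover times, *Electron. J. Probab.* **23**, paper 32.
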